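# Deterministic Gradient Descent as a Sampler in Any Dimension: Mixing, Lifetime and Traps at Large Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On a multiscale objective $f_0(x)+\epsilon f_1(x/\epsilon)$, gradient descent with a large learning rate is observed to converge to a probability distribution. Kong and Tao identified the candidate limit, left the convergence open, and conjectured stochastic behavior in higher dimension. This article proves the convergence in every dimension, with or without momentum and for every small $\epsilon$, when the periodic micro-scale $f_1$ is piecewise smooth with invertible Hessian. Such functions approximate any $C^2$ micro-scale together with its second derivatives. The rate is exponential, and the limit is close in total variation to that of a noisy iteration. For smooth micro-scales the same statement is false: a generic one has attracting cycles for arbitrarily small $\epsilon$. Nevertheless, almost every $C^2$ micro-scale keeps the noisy statistics for $\exp(\epsilon^{-1/30})$ iterations, again for every small $\epsilon$.

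## 1 Introduction

With a constant learning rate (LR), stochastic gradient descent settles into a distribution, and its noise carries it out of shallow local minima. Kong and Tao [12] found that deterministic gradient descent (GD) can do the same. If the LR is too large to resolve the small-scale oscillations of the objective, their gradient acts like fresh noise at each step.

Their analysis describes the limit of nondegenerate invariant distributions of GD, assuming that these exist, and proves Li–Yorke chaos in one dimension. Li–Yorke chaos may be confined to a null set, so it does not determine what a typical run does. The following questions were left to experiment:

- Does an ensemble of initial conditions converge to a distribution, and how fast?
- Does a single orbit sample that distribution?
- Does this happen in dimension larger than one, and with momentum?

We answer all three affirmatively for a class of micro-scales whose Hessian may jump. For smooth micro-scales we show that the unrestricted answer is negative, and that stochastic behavior still holds for a very long time.

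### 1.1 Main Results

Let
$$f(x)=f_0(x)+\epsilon f_1(x/\epsilon),\qquad x\in\mathbb R^d,$$
where $f_1$ is $\mathbb Z^d$-periodic and $f_0\in C^3$ has bounded second and third derivatives. Fix an LR $\eta>0$ and a momentum parameter $\gamma\in[0,1)$. The deterministic iteration is
$$x_{n+1}=x_n-\eta\nabla f(x_n)+\gamma(x_n-x_{n-1}),\qquad x_{-1}=x_0. \tag{1}$$
Plain GD is the case $\gamma=0$. The stochastic counterpart starts at the same point and is
$$\hat x_{n+1}=\hat x_n-\eta\nabla f_0(\hat x_n)+\gamma(\hat x_n-\hat x_{n-1})+\eta\zeta_n. \tag{2}$$
Here $\zeta_n=-\nabla f_1(Y_n)$, with $Y_n$ independent and uniform on the torus $\mathbb T^d$.

Put $\Phi(x)=(1+\gamma)x-\eta\nabla f_0(x)$ and
$$S_u(x,x^-)=(\Phi(x)-\gamma x^-+u,\ x).$$
Both iterations apply maps $S_u$ to the state $z=(x,x^-)$. Let $P$ be the Markov kernel of (2). We write $\|\cdot\|$ for the total variation norm of a measure, which is the $L^1$ norm of its density when there is one.

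**Condition 1 (contraction).** $S_0$ is a strict contraction for some norm on $\mathbb R^{2d}$.

**Condition 2 (ergodicity of the stochastic map).** There is a compact set $\mathcal K\subset\mathbb R^{2d}$ that $S_u$ maps into its interior for all $u$ in the closure of the range of $-\eta\nabla f_1$. For some $N_0$, $\|P^{N_0}(z,\cdot)-P^{N_0}(z',\cdot)\|\le1$ for all $z,z'\in\mathcal K$.

Neither condition involves $\epsilon$. Condition 1 holds for strongly convex $f_0$ and an LR below a threshold independent of $\epsilon$. It implies Condition 2 whenever $\zeta_n$ has a density (Lemma 5). Condition 2 also allows nonconvex $f_0$. Under either condition, (2) has a unique stationary law (on $\mathcal K$ in the second case), and $\pi$ denotes its $x$-marginal.

**Definition 1.** A continuous periodic $f_1$ is *nondegenerate* if the unit cube is, up to a null set, a finite disjoint union of open convex cells with the following property. On each cell, $f_1$ agrees with a function that is $C^3$ and has invertible Hessian on a neighborhood of the closed cell.

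**Example 1.** Let $p$ be the 1-periodic function equal to $t(1-2|t|)$ on $[-\frac12,\frac12]$. Then $\sum_i p(y_i)$ is nondegenerate and has a Lipschitz gradient. It remains so after adding any smooth periodic function with Hessian norm below 4. The quantization penalty $\frac12\operatorname{dist}(y,\mathbb Z^d)^2$ is also nondegenerate.

**Theorem 1 (informal version of Thm. 6 and Prop. 7).** *For nondegenerate $f_1$ and every small $\epsilon$, the law of $x_n$ converges exponentially fast to a density within $O(\epsilon^{1/8})$ of $\pi$. Almost every orbit samples this density. Every $C^2$ micro-scale is a $W^{2,\infty}$ limit of nondegenerate ones.*

**Theorem 2 (informal version of Thms. 8 and 9).** *For smooth $f_1$ and every small $\epsilon$, the law of $x_n$ approaches $\pi$ in $O(\log\frac1\epsilon)$ steps. It stays close for at least*

- *$\epsilon^{-c}$ steps, if $f_1$ is analytic and $\det\nabla^2f_1\not\equiv0$;*
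- *$\epsilon^{-d/(70r)}$ steps, for almost every $f_1\in C^r$ with $r\ge3$;*
- *$\exp(\epsilon^{-1/30})$ steps, for almost every $f_1\in C^2$.*

**Theorem 3 (informal version of Thm. 10).** *In every dimension, for a Baire-generic smooth $f_1$, plain GD has attracting cycles for arbitrarily small $\epsilon$.*

Three ideas drive the proofs. First, in a suitable norm the evolution of distributions under (1) is a small perturbation of a Markov operator. Second, on a typical landscape, orbits that approach one another are separated by fine structure that none of them has met before. Third, because Hessians are symmetric, a finite product of Hessians of a periodic $C^2$ function must vanish.

**Remark 1 (what is not proved).** We do not show that a typical $C^2$ or smoother micro-scale is stochastic for infinite time at most values of $\epsilon$. Theorem 3 does not rule this out, nor does it say that most orbits are trapped. Throughout, $\eta$ is fixed as $\epsilon\to0$, constants may depend on $d$, and exponents are not optimized.

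### 1.2 Related work

The model, the stochastic map (2) for $\gamma=0$, and the approximation of $\pi$ by a rescaled Gibbs distribution come from [12]. Lim, Wan and Şimşekli [15] obtain stochastic limits for GD driven by a separate chaotic system. In (1) the chaos has to come from the iterates themselves. Liang and Montúfar [14] study chaos and fractal convergence regions at large step sizes.

For smooth one-dimensional maps with critical points, invariant densities are obtained by excluding parameters [9, 19], while attracting cycles occur densely. The closest precedent we know for Theorem 8 is the work of Blumenthal, De Simoi and Zhang [2], who control the standard map for a time polynomial in its large parameter. Blumenthal, Xue and Young [3] reach infinite time by adding noise at every step. Dolgopyat, Fayad and Okunev [7] study long-time stochasticity for periodic iterations of random surface maps. To our knowledge, neither convergence of (1) in general dimension nor a super-polynomial lifetime for it was known.

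The proof of Theorem 6 builds on established tools:

- variation estimates for piecewise expanding maps [13, 16];
- perturbation of transfer operators [11];
- standard pairs [6], and the comparison of nearby leaves in [5];
- norms defined by atomic decompositions [1].

Perturbing a map independently near different points of an orbit is familiar from [10, 18]. "Almost every" is meant in the sense of prevalence [8], and Theorem 9 can also be read as a smoothed analysis [17].

## 2 Theory

*Proofs are collected in Appendix A.*

Write $\operatorname{Var}(h)$ for the total mass of the distributional gradient of $h$, and $V(h)=\|h\|+\operatorname{Var}(h)$. An initial density $h_0$ is *admissible* if $V(h_0)<\infty$ and $(x_0,x_0)\in\mathcal K$ almost surely.

### 2.1 Comparing the deterministic and stochastic maps

A *$(b,\lambda)$-branch system* for $f_1$, with $b\ge2$, consists of:

- disjoint open convex sets $C_1,\dots,C_J\subset(0,1)^d$ of total volume $1-\lambda$, each containing a ball of radius $1/b$;
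- $C^2$ maps $G_j:\mathbb R^d\to\mathbb R^d$ with $G_j=\nabla f_1$ on $C_j$, and $|DG_j|,\ |(DG_j)^{-1}|,\ |D^2G_j|\le b$ everywhere.

Assume Condition 2, and let $m_0$ be the law of $(x_0,x_0)$ for an admissible $h_0$. Let $q_j$ be the density of the image of Lebesgue measure on $C_j$ under $-\eta G_j$, and put $q=\sum_jq_j$. Define two Markov kernels on $\mathcal K$, regarded as operators on measures.

- $\mathcal L$ applies (1) if $x/\epsilon$ lies in some $C_j$ modulo $\mathbb Z^d$. Otherwise it restarts from $m_0$.
- $\bar P$ restarts from $m_0$ with probability $\lambda$. Otherwise it moves to $(\Phi(x)-\gamma x^-+u,\ \epsilon\lfloor x/\epsilon\rfloor)$, where $u$ has density $q/(1-\lambda)$.

We now define the norm in which they are close. Fix a ball $D\subset\mathbb R^d$ containing the unit neighborhoods of both projections of $\mathcal K$. A *leaf* is a $C^2$ map $\psi:\mathbb R^d\to\mathbb R^d$ with $|D\psi|,|D^2\psi|\le1$. Let $[\psi,h]$ be the image of the signed measure $h(x)\,dx$ under $x\mapsto(x,\psi(x))$. We only use such measures when they are carried by $\mathcal K$. There are two kinds of *atoms*:

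- a *pair* $[\psi,h]$, with cost $\|h\|^{3/4}V(h)^{1/4}$;
- a *dipole* $[\psi,h]-[\tilde\psi,h]$ with $\delta=\|\psi-\tilde\psi\|_{C^1(D)}\le\epsilon^{1/2}$, with cost $\delta^{1/2}\|h\|^{1/4}V(h)^{3/4}$.

For a finite sum of atoms $m$, let $|m|_*$ be the infimum of the total cost over its representations. The $x$-marginal of $m$ has a density whose $L^1$ norm is at most $|m|_*$.

Below, $B$ denotes quantities of the form $Cb^C$, with $C$ independent of $\epsilon$ and of the branch system. Its value may change from line to line.

**Proposition 4 (operator comparison).** *If $B\epsilon^{1/8}$ is small enough, then*
$$|(\mathcal L-\bar P)m|_*\le B\epsilon^{1/8}|m|_*.$$
*The mass of $m$ that $\mathcal L$ restarts differs from $\lambda\, m(\mathcal K)$ by at most $B\epsilon^{1/4}|m|_*$. If $\lambda=0$, the constants do not depend on $h_0$.*

### 2.2 The stochastic map

**Lemma 5.** *Suppose $\mu I\le\nabla^2f_0\le LI$ with $\mu>0$. Condition 1 holds if $\gamma=0$ and $\eta<2/L$, and for each $\gamma<1$ if $\eta$ is small enough. If Condition 1 holds and $\zeta_n$ is bounded and has a density, then Condition 2 holds, with $\mathcal K$ any sufficiently large ball of the contracting norm about the fixed point of $S_0$.*

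In Theorems 6 and 8 the Hessian of $f_1$ is invertible almost everywhere, so $\zeta_n$ has a density.

### 2.3 The deterministic map

#### 2.3.1 Mixing for all time

**Theorem 6 (convergence of deterministic GD).** *Let $f_1$ be nondegenerate and assume Condition 2. There are $\epsilon_0>0$ and $\theta<1$ such that, for every $\epsilon<\epsilon_0$, there is a probability density $\rho_\epsilon$ with $\|\rho_\epsilon-\pi\|\le C\epsilon^{1/8}$ and the following properties.*

1. *For every admissible $h_0$ and all $n$, $\ \|\operatorname{law}(x_n)-\rho_\epsilon\|\le C(h_0)\,\theta^n$.*
2. *For every admissible $h_0$, $\ \sup_n\|\operatorname{law}(x_n)-\operatorname{law}(\hat x_n)\|\le C(h_0)\,\epsilon^{1/8}$.*
3. *For Lebesgue-almost every $x_0$ with $(x_0,x_0)\in\operatorname{int}\mathcal K$, the empirical measures $\frac1n\sum_{i<n}\delta_{x_i}$ converge weakly to $\rho_\epsilon$.*

The constants do not depend on $\epsilon$. The mixing time therefore stays bounded as the landscape becomes finer.

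**Proposition 7 (density of the class).** *For every periodic $f_1\in C^2$ and $\delta>0$, there is a nondegenerate $C^1$ piecewise quadratic $\tilde f_1$ with $\|\tilde f_1-f_1\|_{W^{2,\infty}}<\delta$.*

#### 2.3.2 Lifetime on smooth micro-scales

A periodic $C^2$ function is never nondegenerate, because its Hessian becomes singular between a maximum and a minimum.

**Theorem 8 (polynomial lifetime).** *Assume Condition 2 and let $h_0$ be admissible. Suppose $f_1\in C^3$ and, for some $a>0$ and all $t>0$,*
$$\operatorname{Leb}\{y\in\mathbb T^d:\sigma_{\min}(\nabla^2f_1(y))\le t\}\le Ct^a .$$
*Then there is $c>0$ such that $\|\operatorname{law}(x_n)-\operatorname{law}(\hat x_n)\|\le n\epsilon^c$ for all small $\epsilon$ and all $n$.*

By the standard sublevel estimate for analytic functions, the hypothesis holds if $f_1$ is analytic and $\det\nabla^2f_1\not\equiv0$. This includes the micro-scales in the two-dimensional and momentum experiments of [12].

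To go beyond polynomial time we consider a typical micro-scale. Fix an integer $r\ge2$. Let $\chi$ be smooth, equal to 1 on $[-\frac12,\frac32]^d$ and supported in $(-1,2)^d$. Define on $\mathbb T^d$
$$W(y)=\sum_{k\ge2}s_k\sum_{Q}\langle\xi_Q,y-y_Q\rangle\,\chi\big(2^k(y-y_Q)\big),\qquad s_k=k^{-2}2^{-(r-1)k}. \tag{3}$$
The inner sum runs over the dyadic cubes $Q=y_Q+[0,2^{-k})^d$, and the $\xi_Q$ are independent and uniform on $[-1,1]^d$. Level $k$ has $C^r$ norm $O(k^{-2})$, so the law of $W$ has compact support in $C^r$.

**Theorem 9 (lifetime for almost every micro-scale).** *Assume Condition 1, and let $h_0$ be bounded with compact support. There are $c,C>0$ such that the following holds for every periodic $f_1\in C^r$ and almost every $W$. For the micro-scale $f_1+W$ and every sufficiently small $\epsilon$, the 1-Wasserstein distance between $\operatorname{law}(x_n)$ and $\pi$ is at most $\epsilon^c$ whenever*
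$$C\log\tfrac1\epsilon\le n\le\begin{cases}\exp(\epsilon^{-1/30}),&r=2,\\ \epsilon^{-d/(70r)},&r\ge3.\end{cases}$$

Here $W$ is drawn once and does not depend on $\epsilon$. The law of $x_n$ refers only to the randomness of $x_0$.

#### 2.3.3 Counter-examples

**Theorem 10 (generic smooth micro-scales have traps).** *Let $\gamma=0$, assume Condition 1, and let $2\le r\le\infty$. For $f_1$ in a residual subset of $C^r(\mathbb T^d)$, there is a sequence $\epsilon_j\to0$ at which GD has an attracting periodic orbit of period less than $2^d$.*

At these values an open set of initial conditions converges to a finite set, so conclusions 1 and 3 of Theorem 6 fail.

## References

[1] A. Arbieto and D. Smania. Transfer operators and atomic decomposition. arXiv preprint, 2019.

[2] A. Blumenthal, J. De Simoi and K. Zhang. Diffusion limit for a slow-fast standard map. arXiv:1806.06398.

[3] A. Blumenthal, J. Xue and L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Ann. of Math.*, 2017.

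[4] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[5] M. Demers and C. Liverani. Stability of statistical properties in two-dimensional piecewise hyperbolic maps. *Trans. Amer. Math. Soc.*, 2008.

[6] D. Dolgopyat. Limit theorems for partially hyperbolic systems. *Trans. Amer. Math. Soc.*, 2004.

[7] D. Dolgopyat, B. Fayad and A. Okunev. Long-time stochasticity for periodic iterations of random surface maps. arXiv:2610.42083.

[8] B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 1992.

[9] M. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Comm. Math. Phys.*, 1981.

[10] V. Kaloshin and B. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Ann. of Math.*, 2007.

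[11] G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa*, 1999.

[12] L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*, 2020.

[13] A. Lasota and J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.*, 1973.

[14] S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.

[15] S. H. Lim, Y. Wan and U. Şimşekli. Chaotic regularization and heavy-tailed limits for deterministic gradient descent. *NeurIPS*, 2022.

[16] B. Saussol. Absolutely continuous invariant measures for multidimensional expanding maps. *Israel J. Math.*, 2000.

[17] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[18] M. Tsujii. Physical measures for partially hyperbolic surface endomorphisms. *Acta Math.*, 2005.

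[19] Q. Wang and L.-S. Young. Nonuniformly expanding 1D maps. *Comm. Math. Phys.*, 2006.

## A Proofs

### A.1 On the operator comparison

*Proof of Proposition 4.*

**Step 1: branches.** Fix a pair $[\psi,h]$ and put $F=\Phi-\gamma\psi$. For $k\in\mathbb Z^d$ let $Q_k=\epsilon(k+(0,1)^d)$ and $C_{kj}=\epsilon(k+C_j)$. We consider only the finitely many $k$ for which $h$ is not zero almost everywhere on $Q_k$. On $C_{kj}$ the new position is
$$T_{kj}(x)=F(x)-\eta G_j(x/\epsilon-k).$$
On all of $\mathbb R^d$,
$$|(DT_{kj})^{-1}|\le B\epsilon,\qquad |D^2T_{kj}|\le B\epsilon^{-2}. \tag{4}$$
By Hadamard's theorem, $T_{kj}$ is a diffeomorphism of $\mathbb R^d$. Its inverse $\psi_{kj}$ has first and second derivatives bounded by $B\epsilon$, so it is a leaf. Since $|T_{kj}|\le C$ on $C_{kj}$,
$$\|\psi_{kj}-\epsilon k\|_{C^1(D)}\le B\epsilon. \tag{5}$$

Define
$$h_{kj}=(T_{kj})_*(h1_{C_{kj}}),\qquad \bar h_{kj}=\int_{Q_k}h(x)\,q_j(\cdot-F(x))\,dx.$$
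Apart from the restart terms,
$$\mathcal L[\psi,h]=\sum[\psi_{kj},h_{kj}],\qquad \bar P[\psi,h]=\sum[\epsilon k,\bar h_{kj}].$$
By (5), every measure formed below is carried by the $B\epsilon$-neighborhood of $\bigcup_uS_u(\mathcal K)$. This neighborhood lies in $\mathcal K$.

**Step 2: variation estimates.** Let $x_c$ be the center of a ball of radius $\epsilon/b$ in $C_{kj}$. By convexity, $(x-x_c)\cdot\nu\ge\epsilon/b$ on the boundary, where $\nu$ is the outer normal. The divergence theorem applied to $|h|(x-x_c)$ bounds the boundary trace of $h$. It gives
$$\operatorname{Var}(h1_{C_{kj}})\le B\big(\operatorname{Var}_{C_{kj}}(h)+\epsilon^{-1}\|h1_{C_{kj}}\|\big), \tag{6}$$
where $\operatorname{Var}_C$ is the variation inside the open set $C$.

If $T$ satisfies (4), then $|\nabla\log|\det DT||\le B/\epsilon$. Differentiating $T_*v=(v/|\det DT|)\circ T^{-1}$ gives
$$V(T_*v)\le B\big(\epsilon\operatorname{Var}(v)+\|v\|\big). \tag{7}$$
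The same two estimates at unit scale give $\sum_jV(q_j)\le B$. With $V'=\epsilon V(h)+\|h\|$, we obtain
$$\sum V(h_{kj})\le BV',\qquad \sum V(\bar h_{kj})\le B\|h\|. \tag{8}$$

We also need the effect of changing $F$. Let $\tilde F$ obey the same derivative bounds as $F$, and let $\tilde T$ be the corresponding branch. Suppose $|F-\tilde F|\le e_0$ and $|DF-D\tilde F|\le e_1$ on $\overline{Q_k}$, and that $v$ is carried by $\overline{Q_k}$. The maps $T^s=(1-s)T+s\tilde T$ satisfy (4), and $v_s=T^s_*v$ solves
$$\partial_sv_s=-\operatorname{div}\big(v_s\,(\tilde F-F)\circ(T^s)^{-1}\big).$$
Integrating in $s$ and using (7),
$$\|T_*v-\tilde T_*v\|\le Be_0\big(\epsilon\operatorname{Var}(v)+\|v\|\big)+B\epsilon e_1\|v\|. \tag{9}$$

**Step 3: the image of a pair.** In the definition of $h_{kj}$, first replace $h$ by its mean on $Q_k$, and then replace $F$ by the constant $F(\epsilon k)$. By the Poincaré inequality, the first change costs at most $C\epsilon\operatorname{Var}(h)$ in $L^1$, summed over $k,j$. By (6) and (9) with $e_0=C\epsilon$ and $e_1=C$, the second costs at most $B\epsilon\|h\|$. The result is
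$$\Big(\int_{Q_k}h\Big)\,q_j(\cdot-F(\epsilon k)).$$
Replacing $F$ by $F(\epsilon k)$ in $\bar h_{kj}$ gives the same function, at total cost $B\epsilon\|h\|$. Together with the trivial bound, this shows
$$\sum\|h_{kj}-\bar h_{kj}\|\le B\min(\epsilon V(h),\|h\|). \tag{10}$$

Now write
$$(\mathcal L-\bar P)[\psi,h]=\sum[\psi_{kj},h_{kj}-\bar h_{kj}]+\sum\big([\psi_{kj},\bar h_{kj}]-[\epsilon k,\bar h_{kj}]\big)+\alpha m_0 .$$
By Hölder's inequality, (8) and (10), the first sum costs at most
$$B\min(\epsilon V(h),\|h\|)^{3/4}\,V'^{1/4}\le B\epsilon^{1/4}\|h\|^{3/4}V(h)^{1/4}.$$
By (5) and (8), the second sum consists of dipoles of total cost at most $B\epsilon^{1/2}\|h\|$. Conservation of mass gives $\alpha=-\sum\int(h_{kj}-\bar h_{kj})$, so (10) gives $|\alpha|\le B\epsilon^{1/4}\|h\|^{3/4}V(h)^{1/4}$. This proves both claims for pairs. If $\lambda=0$ then $\alpha=0$, and $m_0$ plays no role.

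**Step 4: the image of a dipole.** Consider $[\psi,h]-[\tilde\psi,h]$ at distance $\delta$. Its restart terms cancel, for both kernels.

By (5), the inverse branches map $D$ into $D$. Hence $|\psi_{kj}-\tilde\psi_{kj}|\le B\epsilon\delta$ on $D$. By (4), their derivatives differ there by at most
$$(B\epsilon)^2\big(\delta+B\epsilon^{-2}\cdot B\epsilon\delta\big)\le B\epsilon\delta.$$
By (6) and (9), $\sum\|h_{kj}-\tilde h_{kj}\|\le B\min(\delta V',\|h\|)$.

The image of the dipole under $\mathcal L$ is
$$\sum\big([\psi_{kj},h_{kj}]-[\tilde\psi_{kj},h_{kj}]\big)+\sum[\tilde\psi_{kj},h_{kj}-\tilde h_{kj}].$$
The first sum costs at most $B(\epsilon\delta)^{1/2}\|h\|^{1/4}V'^{3/4}$, which is at most $B\epsilon^{1/2}$ times the original cost. The second costs at most $B\min(\delta V',\|h\|)^{3/4}V'^{1/4}$, and there are two cases.

- If $\epsilon V(h)\le\|h\|$, this is at most $B\delta^{3/4}\|h\|$. Its ratio to the original cost is at most $B\delta^{1/4}\le B\epsilon^{1/8}$.
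- Otherwise $V'\le2\epsilon V(h)$, and it is at most $B(\delta V')^{1/2}\|h\|^{1/4}V'^{1/4}$. The ratio is at most $B\epsilon^{3/4}$.

Finally, $\bar P$ maps the dipole to pairs on constant leaves. Their $L^1$ norms sum to at most $B\delta\|h\|$, and their $V$ norms to at most $B\|h\|$. Their cost is therefore at most $B\delta^{3/4}\|h\|$, as in the first case. ∎

### A.2 On the stochastic map

*Proof of Lemma 5.* If $\gamma=0$, then $\Phi$ contracts by a factor $a<1$. Use the norm $|x|+\frac{1-a}2|x^-|$.

For general $\gamma$, put $v=x-x^-$ and $w=x+\frac{\gamma}{1-\gamma}v$. Then $S_0$ acts by
$$w'=w-\tfrac{\eta}{1-\gamma}\nabla f_0(x),\qquad v'=\gamma v-\eta\nabla f_0(x).$$
For small $\eta$, differences between two states satisfy
$$|\Delta w'|\le(1-\mu\eta)|\Delta w|+C\eta|\Delta v|,\qquad |\Delta v'|\le L\eta|\Delta w|+(\gamma+C\eta)|\Delta v|.$$
So $S_0$ contracts the norm $|w|+\frac{\mu}{2L}|v|$ when $\eta$ is small.

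Under Condition 1, every $S_u$ maps a large ball about the fixed point into its interior. Drive two chains by the same noise until their states are close. Translation is continuous in $L^1$, so their next two positions can then be made equal with probability at least $1/2$. This gives Condition 2. ∎

### A.3 On Theorems 6 and 8

**Branch systems.** Let $H=\nabla^2f_1$. Near a point $y_0$, write $\nabla f_1$ as its affine Taylor polynomial plus a remainder. Multiply the remainder by a cutoff equal to 1 on the ball of radius $\sqrt d\,s$ about $y_0$ and supported in the doubled ball. This defines a map $G$ on $\mathbb R^d$ with
$$|DG-H(y_0)|\le C_1s,\qquad |D^2G|\le C_1.$$

For Theorem 6, intersect the cells with a sufficiently fine fixed grid and use the smooth extension on each cell. This gives a branch system with $b$ fixed and $\lambda=0$.

For Theorem 8, use a grid of side $s$ and keep the cubes whose centers satisfy $\sigma_{\min}(H)\ge2C_1s$. This gives $b\le C/s$ and $\lambda\le Cs^a$. Take $s=1/\lceil\epsilon^{-\kappa}\rceil$, with $\kappa>0$ so small that every $B$ in the argument is at most $\epsilon^{-1/16}$.

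**The kernel $\bar P$ is close to $P$.** Suppose the two chains have the same position and their second coordinates differ by at most $\sqrt d\,\epsilon$. The law of $\eta\zeta_n$ dominates $q$, and $\operatorname{Var}(q)\le B$. So their next positions can be made equal, without a restart, except with probability $e=\lambda+B\epsilon$.

It follows that $\bar P^{N_0}(z,\cdot)$ is within $2N_0e$ of the image of $P^{N_0}(z,\cdot)$ under rounding of the second coordinate. Hence $\|\bar P^{N_0}(z,\cdot)-\bar P^{N_0}(z',\cdot)\|\le3/2$ for small $\epsilon$.

Now use the coupling during the last $C\log(1/e)$ steps, or during all steps if there are fewer. By Condition 2, for all $n$,
$$\big\|\text{$x$-marginal of }\bar P^nm_0-\operatorname{law}(\hat x_n)\big\|\le Ce\log(1/e). \tag{11}$$

**Contraction of $\mathcal L$.** Since $V(q)\le B$, every signed measure $m$ on $\mathcal K$ satisfies $|\bar Pm|_*\le B\|m\|$. A sum of atoms satisfies $\|\bar Pm\|\le B|m|_*$, by the end of Step 4 above. So for sums of atoms of total mass zero,
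$$|\bar P^nm|_*\le B\theta_0^n|m|_*,\qquad \theta_0=(3/4)^{1/N_0}.$$
Expand $\mathcal L^n=(\bar P+(\mathcal L-\bar P))^n$ and apply Proposition 4. For such $m$,
$$|\mathcal L^nm|_*\le B(\theta_0+B\epsilon^{1/8})^n|m|_*\le B\theta^n|m|_*,\qquad\theta=\tfrac{1+\theta_0}2. \tag{12}$$
The range of $\mathcal L-\bar P$ has mass zero, and $|\bar P^im_0|_*\le B$. Therefore
$$|\mathcal L^nm_0-\bar P^nm_0|_*\le\sum_{i<n}\big|\mathcal L^{n-1-i}(\mathcal L-\bar P)\bar P^im_0\big|_*\le B\epsilon^{1/8}. \tag{13}$$

*Proof of Theorem 8.* By (13) and Proposition 4, each step of the $\mathcal L$-chain restarts with probability at most $\lambda+B\epsilon^{1/4}$. Until its first restart, that chain is (1). By (11) and (13),
$$\|\operatorname{law}(x_n)-\operatorname{law}(\hat x_n)\|\le2n(\lambda+B\epsilon^{1/4})+B\epsilon^{1/8}+Ce\log(1/e).$$
For $n\ge1$ this is at most $n\epsilon^c$. For $n=0$ the laws agree. ∎

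*Proof of Theorem 6.* Here $\lambda=0$ and all $x$-marginals have densities. So almost surely there is no restart, and $\mathcal L$ is the true evolution. Statement 2 follows from (11) and (13).

Apply (12) to $\mathcal Lm-m$, for a sum of atoms $m$ that is a probability measure. This shows that the marginals of $\mathcal L^nm$ converge in $L^1$ to a density $\rho_\epsilon$. By (12) again, for every sum of atoms $m$,
$$\big\|\text{$x$-marginal of }\mathcal L^nm-m(\mathcal K)\rho_\epsilon\big\|\le C\theta^n|m|_*. \tag{14}$$
This is statement 1. Letting $n\to\infty$ in (11) and (13) bounds $\|\rho_\epsilon-\pi\|$.

For statement 3, let $g\in C^1$ with $\int g\rho_\epsilon=0$. Multiplication by $g(x)$ is bounded for $|\cdot|_*$. Applying (14) to $g\,\mathcal L^im_0$ gives
$$|\mathbb E\,g(x_i)g(x_{i+n})|\le C\theta^n.$$
So $\frac1n\sum_{i<n}g(x_i)$ has second moment $O(1/n)$. It tends to zero almost surely along the squares by Borel–Cantelli, and then along all $n$ by boundedness. Finish by taking a countable dense family of functions, centered with respect to $\rho_\epsilon$, and $h_0$ uniform on each ball of a countable cover. ∎

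### A.4 On the density of nondegenerate micro-scales

*Proof of Proposition 7.* Let $v_i=(1,i,\dots,i^{d-1})$ for $1\le i\le d+2$. Any $d$ of these vectors are independent. Let $M$ be the density of $\sum_it_iv_i$, with $t_i$ independent and uniform on $[0,1]$. We use the following facts about this box spline [4, Chapters I and III]:

- $M$ is compactly supported and $C^1$;
- $M$ is quadratic on each cell of a locally finite, $\mathbb Z^d$-periodic hyperplane arrangement;
- for every quadratic polynomial $p$, $\sum_{k\in\mathbb Z^d}p(k)M(\cdot-k)=p*M$, which has the same Hessian as $p$.

For a large integer $m$, set
$$g_m(y)=\sum_kc_kM(my-k),\qquad c_k=f_1(k/m).$$
Near any $y$, the boundedly many relevant coefficients agree with the values of the second-order Taylor polynomial of $f_1$ at $y$, up to $o(m^{-2})$ uniformly in $y$. Hence $g_m\to f_1$ in $W^{2,\infty}$.

On each cell, $\det\nabla^2g_m$ is a polynomial in the periodic coefficients $(c_k)_{k\bmod m}$. For large $m$ this polynomial is nonzero, because the relevant coefficients can be chosen to make the Hessian the identity. There are finitely many cells in a period. An arbitrarily small change of the coefficients therefore makes all these determinants nonzero. ∎

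### A.5 On the lifetime for almost every micro-scale

*Proof of Theorem 9.* Let $\mathcal K$ be a ball of the contracting norm that contains the initial states and is invariant for all values of the coefficients in (3). Write $y_t=x_t/\epsilon\bmod\mathbb Z^d$. Distances on $\mathbb T^d$ are in the sup metric. A bump of level $k$ in (3) has support of diameter at most $3\cdot2^{-k}$.

We will use the following consequence of the Hoeffding and Azuma inequalities.

**Replica bound.** Let $X_1,\dots,X_M$ be bounded by a fixed constant. Suppose they are i.i.d. with mean $p$ given a random environment. Suppose also that, after averaging over the environment, the conditional mean of each $X_j$ given the earlier experiments is within $\delta$ of a number $a$. Then
$$\mathbb P(|p-a|>\delta+2t)\le4e^{-cMt^2}. \tag{15}$$
Indeed, outside an event of this probability, the empirical mean is within $t$ of $p$ and within $\delta+t$ of $a$.

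**Step 1: parameters.** We treat all $\epsilon\in[2^{-\ell-1},2^{-\ell}]$ at once, for large $\ell$. Set
$$\beta=2^{-\ell/(100r(d+2))},\qquad U_0=\lceil\ell/(4r)\rceil,\qquad U_i=2^iU_0\quad(1\le i\le I).$$
If $r\ge3$, take $I=1$. If $r=2$, take the largest $I$ with $U_I\le2^{\ell/25}$.

When $y_t$ lies in a cube $Q$ of level $k$, the coefficient $\xi_Q$ shifts $y_{t+1}$ by $-\sigma_k\xi_Q$, where $\sigma_k=\eta s_k/\epsilon$. Substitution gives
$$\sigma_{U_0}\ge2^{\ell/2},\qquad 2^k\sigma_k\ge2^{\ell/2}U_i^{10}\quad\text{for }U_{i-1}\le k\le U_i. \tag{16}$$

Let $\mathcal T$ be a $\beta$-net, in the sup norm on $D$, of the 1-Lipschitz functions vanishing at the center of $D$. The standard entropy bound allows $\log|\mathcal T|\le C\beta^{-d}$.

Let $\pi'$ be the stationary marginal of (2) when $W$ is truncated to the levels below $U_0$. Truncation changes the gradient by $O(2^{-U_0})$. By Condition 1, $\pi'$ is within $\beta$ of $\pi$ in Wasserstein distance.

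**Step 2: resampled chains.** Let $\mathcal F_U$ be the $\sigma$-field of the coefficients of level below $U$. The *$U$-chain* is iteration (1) with the coefficients of level at least $U$ redrawn at every step. Given $\mathcal F_U$, it is a Markov chain.

Put $n_0=\lceil C\ell\rceil$ and $n_i=n_0+U_1+\dots+U_i\le CU_i$. Put $\delta_i=\beta+\sum_{j=1}^i4\beta/U_j\le2\beta$. Consider two $\mathcal F_{U_i}$-measurable statements about the $U_i$-chain, each required for all $\epsilon$ in the interval.

- **(A$_i$)** From every starting state in $\mathcal K$, $|\mathbb E\,g(x_{n_i})-\pi'(g)|\le\delta_i$ for all $g\in\mathcal T$.
- **(B$_i$)** Start from $h_0$, and fix a time $t$ and $J\ge1$ points of $\mathbb T^d$. The probability that $y_t$ is within $3\cdot2^{-U_i}$ of one of these points, or of an earlier $y_s$, is at most $3(J+t)2^{-dU_i/4}$.

Statement (A$_0$) always holds. In the $U_0$-chain, the conditional law of $y_{t+1}$ is within $C/\sigma_{U_0}$ of uniform. So $y_1,\dots,y_{n_0}$ can be coupled to independent uniform points, except with probability $Cn_02^{-\ell/2}$. Use those points to drive a stationary copy of the truncated stochastic map. By contraction, its distance from $x_{n_0}$ is $O(2^{-U_0})$ when the constant in $n_0$ is large.

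We will show that, given $\mathcal F_{U_{i-1}}$ and (A$_{i-1}$), statements (A$_i$) and (B$_i$) hold except with probability $2e^{-U_i}$.

**Step 3: many copies separate.** Write $U=U_i$ and $U'=U/2$, and condition on $\mathcal F_{U'}$. Fix $\epsilon$, a marked point $y_*\in\mathbb T^d$, and a start, which is either a state $z$ or the density $h_0$. Run
$$M=\lceil U^3\beta^{-d-2}\rceil$$
copies of the $U$-chain, one after another, each for $n_i$ steps. The copies share the coefficients below level $U$, and we average over those of level at least $U'$. There are at most $L_*=CU^4\beta^{-d-2}$ points in total.

Define the *depth* of the current point as the least $k\in[U',U)$ for which it is farther than $3\cdot2^{-k}$ from $y_*$ and from all earlier points of all copies. If there is no such $k$, the depth is $U$.

Suppose the depth is $k<U$. No bump of level at least $k$ that contains the current point has been evaluated before. Changing the coefficient of such a bump does not change the history, so given the history these coefficients retain their original law. At depth $U$, the coefficients of level $U$ are fresh by construction.

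In both cases, the coefficient of the level-$k$ cube containing the current point gives the next point a conditional density at most $C(1+\sigma_k^{-d})$ on $\mathbb T^d$. By (16), the next depth $k'$ satisfies, for $j\ge U'$,
$$\mathbb P(k'>j\mid\text{history})\le\tau\,2^{d(k-j)},\qquad \tau=CL_*\big(2^{-dU'}+(2^{\ell/2}U^{10})^{-d}\big).$$
Our choice of $\beta$ gives $\sqrt\tau=o(\beta/U^2)$ as $\ell\to\infty$, uniformly in $i$.

Let $Z=2^{d(k-U')/2}1_{\{k>U'\}}$. If a variable $X$ satisfies $\mathbb P(X>t)\le a/t$ for all $t\ge1$, then $\mathbb E[X^{1/2};X>1]\le3\sqrt a$. Applying this to $X=2^{d(k'-U')}$ gives
$$\mathbb E[Z_{t+1}\mid\text{history}]\le C\sqrt\tau\,(Z_t+1).$$
Since $Z_0\le2^{dU/4}$ and $C\sqrt\tau\le2^{-d}$, iteration yields
$$\mathbb E[Z_t\mid\text{earlier copies}]\le C\sqrt\tau\qquad\text{for }t\ge U. \tag{17}$$
If the start is $h_0$, then $y_0$ has a bounded density on $\mathbb T^d$, and (17) holds for all $t\ge0$.

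**Step 4: the induction.** A step taken at depth $U'$ has exactly the law of a step of the $U'$-chain. By (17), all steps of a copy from time $U$ onward are of this kind, except with conditional probability $Cn_i\sqrt\tau=o(\beta/U)$. By (A$_{i-1}$), the conditional mean of $g(x_{n_i})$ is then within $\delta_{i-1}+\beta/U$ of $\pi'(g)$.

Apply (15) with $t=\beta/U$. Except with probability $4e^{-cU\beta^{-d}}$,
$$\big|\mathbb E[g(x_{n_i})\mid\mathcal F_U]-\pi'(g)\big|\le\delta_{i-1}+3\beta/U. \tag{18}$$

Next take $t=U$ if the start is a state, or any $t\le U$ if it is $h_0$. Let $p$ be the probability, given $\mathcal F_U$, that $y_t$ is within $6\cdot2^{-U}$ of $y_*$ or of an earlier point of its own copy. This event forces depth $U$, where $Z=2^{dU/4}$. The probability that it occurs in all $M$ copies is $\mathbb E\,p^M$, so (17) gives $\mathbb E\,p^M\le2^{-dUM/4}$. Except with probability $2^{-M}$,
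$$p\le2\cdot2^{-dU/4}. \tag{19}$$

Take a net of triples $(\epsilon,z,y_*)$ with mesh $2^{-AU}$, for a large constant $A$. It has at most $2^{CU}$ elements. By a union bound, (18) and (19) hold on the net, for all $g\in\mathcal T$ and all relevant $t$, except with probability $2e^{-U}$.

It remains to pass from the net to all parameters. Recall that $\epsilon^{-1}$ and $s_U^{-1}$ are at most $2^{CU}$. For parameters within one mesh length, the difference between two updates can be absorbed by translating one redrawn coefficient of level $U$. This uses $\chi=1$ on a neighborhood of the unit cube.

For large $A$, the two chains can therefore be coupled so that $x_1,\dots,x_{n_i}$ agree, except with probability $2^{-dU}$. On this event their points on $\mathbb T^d$ differ by at most $2^{-U}$. This gives (A$_i$). It also gives (19) for all parameters, with radius $3\cdot2^{-U}$ and bound $3\cdot2^{-dU/4}$.

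For $t\le U$, (B$_i$) now follows by a union bound. For $t>U$, apply the Markov property at time $t-U$ and treat the older points as marked points.

**Step 5: removing the resampling.** Condition on $\mathcal F_U$, and assume (A$_i$) and (B$_i$). Let $N=\lceil2^{dU/30}\rceil$. Run $N^3$ true orbits of (1), one after another, each for $N$ steps from an independent initial point. Average over the coefficients of level at least $U$.

Given the earlier orbits, a new orbit has the law of the $U$-chain until it comes within $3\cdot2^{-U}$ of a previously visited point. By (B$_i$), this has probability at most $CN^52^{-dU/4}\le\beta$. By (A$_i$) and the Markov property, for $n_i\le n\le N$ the conditional mean of $g(x_n)$ is within $3\beta$ of $\pi'(g)$. By (15),
$$\big|\mathbb E[g(x_n)\mid W]-\pi'(g)\big|\le5\beta$$
except with probability $4e^{-cN^3\beta^2}$.

We have $N\beta^{d+2}\to\infty$. So we may take a union bound over $g\in\mathcal T$, over $n\le N$, and over a net of values of $\epsilon$ with mesh $e^{-N^2}$. The total failure probability is at most $e^{-U}$. Since $|\partial_\epsilon x_n|\le(C/\epsilon)^{n+2}$, the estimate extends to all $\epsilon$ in the interval, with $6\beta$ in place of $5\beta$. Thus $\operatorname{law}(x_n)$ is within $C\beta$ of $\pi$ in Wasserstein distance for $n_i\le n\le N$.

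These time intervals overlap for consecutive $i$. The first starts at $O(\ell)$. The last ends after $\exp(\epsilon^{-1/30})$ if $r=2$, and after $\epsilon^{-d/(70r)}$ if $r\ge3$. The failure probabilities $\sum_i3e^{-U_i}$ are summable in $\ell$, so Borel–Cantelli completes the proof. ∎

### A.6 On attracting cycles

**Lemma 11.** *For a $C^r$-dense set of smooth periodic $f_1$, there are distinct points $y_1,\dots,y_m\in\mathbb T^d$, with $m<2^d$, such that $H(y_m)\cdots H(y_1)=0$, where $H=\nabla^2f_1$.*

*Proof.* For $d=1$, take a zero of $f_1''$. Let $d\ge2$ and start from any smooth $f_1$.

A *word* $w$ is a finite sequence of points of $\mathbb T^d$, called its letters. Let $H_w$ be the corresponding product of Hessians. By symmetry, the reversed word has product $H_w^{\top}$.

Call a nonempty set of words of equal length *flexible* if the following holds for every finite subset of $\mathbb T^d$: each word of the set is a limit of words of the set whose letters are distinct and avoid that subset. Nonempty relatively open subsets of a flexible set are flexible.

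We construct flexible sets on which the rank of $H_w$ is constant and successively smaller. Start with the empty word, of rank $d$. Suppose $\mathcal S$ is flexible with rank $k\ge1$. Pick $w\in\mathcal S$ and let $E$ be the range of $H_w$. The perturbations below are arbitrarily small and leave the Hessian unchanged near the letters of $w$. We shrink $\mathcal S$ to a neighborhood of $w$ on which the products are unchanged.

First add a function that is affine near each letter, so that no letter is a critical point of $f_1$. Join a maximum of $f_1$ to a minimum by a path avoiding the letters. The least eigenvalue of the quadratic form $H|_E$ is nonpositive at one end and nonnegative at the other. It therefore vanishes at some point $y$ of the path.

A local quadratic perturbation at $y$ makes the kernel of this form a single line $\mathbb Re$. A local cubic perturbation then makes $\partial_e^3f_1(y)\ne0$. Now $\det(H|_E)$ vanishes at $y$ with nonzero derivative.

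Choose a $d\times k$ matrix $E_0$ such that $H_wE_0$ has rank $k$. For $w',w''\in\mathcal S$ near $w$ and $y'$ near $y$, consider the equation
$$\det\big(E_0^\top H_{w''}^\top H(y')H_{w'}E_0\big)=0. \tag{20}$$
The columns of $H_{w'}E_0$ span the range of $H_{w'}$, and likewise for $w''$. So (20) implies that $H_{w''}^\top H(y')H_{w'}$ has rank less than $k$. This matrix is the product for the word consisting of $w'$, then $y'$, then the reverse of $w''$.

By the implicit function theorem, the solutions $y'$ of (20) form a hypersurface that depends continuously on $(w',w'')$. It has positive dimension because $d\ge2$. We can therefore approximate $w'$, then $w''$, then $y'$, each time using new letters. So the words obtained from (20) form a flexible set. Restrict to the relatively open subset on which the rank is largest.

Each stage lowers the rank and changes the length from $m$ to $2m+1$. After at most $d$ stages the rank is zero and the length is less than $2^d$. Flexibility provides a word with distinct letters. ∎

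*Proof of Theorem 10.* Take $f_1$ and $y_1,\dots,y_m$ from Lemma 11. By Condition 1, the cyclic system
$$a_{i+1}=\Phi(a_i)-\eta\nabla f_1(y_i),\qquad i\in\mathbb Z/m\mathbb Z,$$
has a solution. For small $\epsilon$, choose $p_i\in\epsilon(y_i+\mathbb Z^d)$ with $|p_i-a_i|\le\sqrt d\,\epsilon$.

Add to $f_1$ quadratic polynomials multiplied by fixed cutoffs with disjoint supports around the $y_i$. Choose the polynomials so that the result $\tilde f_1$ satisfies
$$\nabla\tilde f_1(y_i)=\frac{\Phi(p_i)-p_{i+1}}\eta,\qquad \nabla^2\tilde f_1(y_i)=H(y_i)+\frac\epsilon\eta D\Phi(p_i).$$
This is possible because $D\Phi$ is symmetric. Both corrections are $O(\epsilon)$, so $\tilde f_1\to f_1$ in $C^\infty$ as $\epsilon\to0$.

For $\tilde f_1$, GD maps $p_i$ to $p_{i+1}$ with derivative $-\frac\eta\epsilon H(y_i)$. The derivative around the cycle is zero, so the cycle is attracting.

Let $\mathcal O_j$ be the set of $f_1\in C^r$ for which some $\epsilon<1/j$ gives a cycle of period less than $2^d$ with all multipliers inside the unit disc. Such cycles persist under $C^2$-small changes of $f_1$, so $\mathcal O_j$ is open. We have just shown that it is dense. The intersection $\bigcap_j\mathcal O_j$ is the required residual set. ∎
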